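# Optimal Dynamic Treatments under Many Active Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean outcome under the best treatment rule satisfying $m$ resource constraints, where $m\le n^{1-\eta}$ for sample size $n$ and some $\eta>0$. The constraints may overlap. We assume that they are all active, that the vector of resources used by a patient has bounded leverage and a distribution known up to a constant factor, and that given this vector the conditional treatment effect has a $\beta$-Hölder density, bounded below around the optimal thresholds. Under the nuisance rate conditions used for a single constraint, we estimate the optimal value at the rate
$$n^{-1/2}+\left(\frac{m}{n\log n}\right)^{1+\beta/2}.$$
A matching lower bound holds when $m$ clinics each have their own budget. Root-$n$ estimation over this class is therefore possible if and only if $m=O(n^{(1+\beta)/(2+\beta)}\log n)$. When $m$ is of smaller order, our estimator attains the nonparametric efficiency bound and, if this bound is not degenerate, yields Wald-type confidence intervals. The estimator learns the shadow prices by stochastic gradient descent with random complex step sizes.

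# 1 Introduction

A health system seldom holds its supply of a treatment in one pool. Each clinic may have its own stock, and each month or demographic group its own quota. The mean outcome under the best rule that respects all of these limits, called the optimal resource-constrained (R-C) value, measures what the system can achieve.

Luedtke and van der Laan (2015) treated the case of one limit. The optimal rule then treats the patients whose conditional treatment effect, or blip, exceeds a shadow price. They derived the canonical gradient of the value and constructed an efficient estimator. Their key condition, that the blip has a density at the shadow price, is most plausible when the constraint is active. Related problems with one or two constraints were studied by Bhattacharya and Dupas (2012), Qiu et al. (2022) and Cerulli (2026). Shapiro (1991) gives the theory for stochastic programs of fixed dimension.

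With $m$ constraints there are $m$ shadow prices, which act as incidental parameters (Neyman and Scott, 1948). Suppose that each of $m$ clinics can treat half of its patients and contributes an even number $k=n/m$ of observations, with known blips that are uniform on $[0,1]$. The optimal gain from treatment is $3/8$, while its plug-in estimate has mean $3/8-1/\{8(k+1)\}$. Plug-in inference thus fails once $m$ is of order $\sqrt n$, even though the treatment effects are known.

We determine how many active constraints can be accommodated by any estimator. If the blip has a $\beta$-Hölder conditional density, then under conditions C1) through C4) below the answer is
$$m\asymp n^{(1+\beta)/(2+\beta)}\log n .$$
We also find the minimax rate, including its logarithmic factor, for all $m\le n^{1-\eta}$. The upper bound requires no sparsity of the prices and no block structure in the constraints.

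Several methods reduce biases of this kind in other problems. They include the jackknife (Cattaneo et al., 2019; Lin et al., 2024), higher-order influence functions (Robins et al., 2008), and higher-order orthogonalization in likelihood models (Bonhomme et al., 2024). The closest rate result that we know is that of Koltchinskii and Zhilova (2021), who obtain $n^{-1/2}+(m/n)^{s/2}$ for a known $s$-smooth function of an $m$-dimensional Gaussian mean. That result does not apply here. Our objective function is unknown, its sample version is piecewise linear, and its derivatives of order above two grow with $m$ even for clinic budgets. The gain of $\log n$ in effective sample size resembles the gain for the $L_1$ norm (Lepski et al., 1999; Cai and Low, 2011), and our lower bound uses the two-prior method of those papers.

Our upper bound rests on a complex random variable $w$ with $Ew=1$ and $Ew^q=0$ for all integers $q\ge2$. We multiply each step of a Robbins–Monro (1951) recursion by an independent copy of $w$. Holomorphic functions of the iterates then behave, on average, almost as if the recursion had no noise. The idea of cancelling real noise with imaginary noise comes from the measurement error literature (Stefanski, 1989; Novick and Stefanski, 2002). Here the noise distribution is unknown, and the cancellation must survive a nonlinear recursion in high dimension.

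Section 2 defines the parameter and Section 3 describes the estimator. Section 4 gives the canonical gradient. Section 5 states the upper bound and discusses its conditions, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendix.

# 2 Optimal R-C rule and value

We observe $n$ i.i.d. copies of $O=(W,A,Y)\sim P_0$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Rules depend on a summary $V$ of $W$, and we identify a stochastic rule with its treatment probability $d(V)\in[0,1]$. Let
$$\bar Q_P(a,W)=E_P[Y\mid A=a,W],\qquad g_P(a\mid W)=\Pr\nolimits_P(A=a\mid W),$$
$$\bar Q_{b,P}(V)=E_P[\bar Q_P(1,W)-\bar Q_P(0,W)\mid V].$$
A subscript $0$ refers to $P_0$, as does an unmarked expectation. Write $B=\bar Q_{b,0}(V)$ for the blip. The value of $d$ is
$$\Psi_d(P)=E_P[\bar Q_P(0,W)+d(V)\bar Q_{b,P}(V)].$$

Treating a patient uses the resources $X=c(V)\in\mathbb R^m$, where $c$ is known. For a given $\kappa\in\mathbb R^m$, constraint $j$ is either a budget, $E_P[d(V)X_j]\le\kappa_j$, or a quota, $E_P[d(V)X_j]=\kappa_j$. The optimal R-C value $\Psi(P)$ is the supremum of $\Psi_d(P)$ over the rules satisfying all $m$ constraints.

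Fix $\beta>0$, $\eta\in(0,1)$, $L\ge20$ and a known compact interval $\mathcal I\subset[-1,1]$. Let $\mathcal I^+$ be the $1/L$-neighborhood of $\mathcal I$, and put $s=2+\beta$. All other features of the problem, including $P_0$, may vary with $n$. We assume throughout that $m\le n^{1-\eta}$ and $g_0(a\mid W)\ge1/L$. We use the following conditions.

**C1)** There is a known distribution $\nu$ with respect to which $X$ has a density in $[1/L,L]$. The matrix $\Sigma=\int xx^\top d\nu(x)$ is invertible, and $X^\top\Sigma^{-1}X\le Lm$ almost surely.

**C2)** There is a $\tau_0\in\mathbb R^m$, with $\tau_{0j}\ge0$ for every budget $j$, such that $\tau_0\cdot X\in\mathcal I$ almost surely and the rule $d_0=I(B>\tau_0\cdot X)$ satisfies $E[d_0X]=\kappa$.

**C3)** Given $X$, the law of $B$ restricted to $\mathcal I^+$ has a density $f_X\ge1/L$ with $\beta$-Hölder norm at most $L$.

The norm bound in C3) means that the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and that the last is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

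Under C2), every feasible $d$ satisfies $E[dB]\le E(B-\tau_0\cdot X)_++\kappa\cdot\tau_0$, with equality at $d_0$. Hence $d_0$ is optimal, and
$$\Psi(P_0)=E\bar Q_0(0,W)+\kappa\cdot\tau_0+E(B-\tau_0\cdot X)_+.\tag{1}$$

# 3 Estimating the optimal R-C value

We first replace $X$, $\kappa$ and $\tau_0$ by $\Sigma^{-1/2}X$, $\Sigma^{-1/2}\kappa$ and $\Sigma^{1/2}\tau_0$, and transform $\nu$ accordingly. This preserves (1), and the estimator makes no use of the signs of the prices. For complex vectors, $u\cdot v=\sum_ju_jv_j$, without conjugation.

We need three ingredients.

*A smoothing operator.* Let $K$ be the inverse Fourier transform of a real, even, smooth function that is supported in $[-1,1]$ and equals one near zero. For $f$ of polynomial growth, define the entire function
$$\mathcal K_hf(z)=\frac1h\int_{\mathbb R}f(t)K\!\left(\frac{z-t}h\right)dt,\qquad z\in\mathbb C.$$

*A localized threshold rule.* Fix $t_0\in\mathcal I$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one within distance $1/(3L)$ of $\mathcal I$ and zero beyond distance $2/(3L)$. Set
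$$\pi_b(t)=\chi(b)I(b>t)+\{1-\chi(b)\}I(b>t_0),\qquad \phi(t)=\int_{t_0}^t\{1-\chi(u)\}\,du.$$
For $t$ within $1/(3L)$ of $\mathcal I$, we have $\pi_b(t)=I(b>t)$ and $\phi(t)=0$. The function $\phi$ pulls stray thresholds back toward $\mathcal I$.

*Complex weights.* Let $w=2e^{i\omega}$, where $\omega$ has density $(1+\cos\omega)/(2\pi)$ on $[-\pi,\pi]$. Then $Ew=1$ and $Ew^q=0$ for $q\ge2$, so
$$Ef(w)=f(0)+f'(0)\quad\text{for every entire }f.\tag{2}$$

Suppose that $n=3N$, discarding at most two observations. For a small constant $\alpha>0$, put
$$M=\max\{m,n^{1-1/s}\},\quad j_0=\lceil\sqrt{nM}\rceil,\quad h_j=\frac1\alpha\sqrt{\frac M{j\log n}},\quad\gamma_j=\frac{2L^2s}{j+1}.$$
Split the data into three folds of size $N$ and proceed as follows.

1. On the first fold, obtain estimates $\bar Q_n\in[0,1]$, $\bar Q_{b,n}\in[-1,1]$ and $g_n\in[1/L,1]$. Write $B_n=\bar Q_{b,n}(V)$, and let
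$$\Gamma_{a,n}=\bar Q_n(a,W)+\frac{I(A=a)}{g_n(a\mid W)}\{Y-\bar Q_n(a,W)\},\qquad\Gamma_n=\Gamma_{1,n}-\Gamma_{0,n}.$$

2. Define
$$G_j(O,\tau)=\kappa-X\,\mathcal K_{h_j}\pi_{B_n}(X\cdot\tau)+\int x\,\mathcal K_{h_j}\phi(x\cdot\tau)\,d\nu(x).$$
Let $O_1,\dots,O_N$ be the second fold and let $w_1,\dots,w_N$ be independent copies of $w$. Start at $\tau_{j_0}=0$ and iterate
$$\tau_{j+1}=\tau_j-\gamma_jw_{j+1}G_j(O_{j+1},\tau_j),\qquad j_0\le j<N.\tag{3}$$

3. For each observation in the third fold, compute
$$\xi(O)=\Gamma_{0,n}+\kappa\cdot\tau_N+\mathcal K_{h_N}\big[t\mapsto\pi_{B_n}(t)(\Gamma_n-t)\big](X\cdot\tau_N).$$

4. Rotate the roles of the folds. Let $\hat\Psi$ and $\sigma_n^2$ be the sample mean and variance of the $n$ resulting values of $\operatorname{Re}\xi$.

Step 3 is a smoothed, doubly robust version of (1), evaluated at complex prices. These prices are no closer to $\tau_0$ than the usual estimates. Their advantage is that, by (2), the powers of their errors nearly average to zero.

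# 4 Canonical gradient of the optimal R-C value

Let $\Gamma_0,\Gamma_1$ and $\Gamma$ be the quantities of Step 1 computed with $\bar Q_0$ and $g_0$. Define
$$D_0(O)=\Gamma_0+d_0\Gamma-\tau_0\cdot(d_0X-\kappa)-\Psi(P_0).$$

**Proposition 1.** *Suppose C1) through C3). For each fixed system of constraints, $\Psi$ is pathwise differentiable at $P_0$ in the nonparametric model, with canonical gradient $D_0$.*

For $X\equiv1$ this is the gradient of Luedtke and van der Laan (2015), and the extension is a standard envelope argument. We record it to identify $\sigma_0^2=ED_0^2$ as the efficiency bound. Since $\kappa\cdot\tau_0=E[d_0\,\tau_0\cdot X]$, the function $D_0$ is bounded uniformly in $m$.

# 5 Results about the proposed estimator

## 5.1 Inference for $\Psi(P_0)$

We need one condition on the initial estimates. Norms of functions are taken under $P_0$.

**C4)** The estimates $\bar Q_n$ and $g_n$ are consistent in $L^2$. For some $\delta_n=o(n^{-1/4})$, with probability approaching one,
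$$\|\bar Q_{b,n}-\bar Q_{b,0}\|_\infty\le\delta_n,\qquad\|\bar Q_n-\bar Q_0\|_2\,\|g_n-g_0\|_2\le\delta_n^2.$$

Let
$$r_n=\left(\frac m{n\log n}\right)^{1+\beta/2}.$$

**Theorem 2.** *Suppose C1) through C4) and $m\le n^{1-\eta}$. There is an $\alpha_0>0$, depending only on $L,\beta,\eta,\mathcal I,\chi$ and $K$, such that for each fixed $\alpha\in(0,\alpha_0]$,*
$$\hat\Psi-\Psi(P_0)=\frac1n\sum_{i=1}^nD_0(O_i)+O_P(r_n)+o_P(n^{-1/2}),$$
*and $\sigma_n^2-\sigma_0^2=o_P(1)$.*

*In particular, if $m=o(n^{(1+\beta)/(2+\beta)}\log n)$, then $\hat\Psi$ is asymptotically linear with the efficient influence curve. If also $\sigma_0$ is bounded away from zero, then $\sqrt n\{\hat\Psi-\Psi(P_0)\}/\sigma_n$ converges in distribution to $N(0,1)$.*

The theorem holds along every sequence of problems satisfying its conditions. It is therefore uniform over any class that satisfies C1) through C3) and on which C4) holds uniformly.

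## 5.2 Discussion of conditions of Theorem 2

**Condition C1).** The average of $X^\top\Sigma^{-1}X$ under $\nu$ is $m$, so the condition says that no patient has more than $L$ times the average leverage. It holds for $m$ clinics of comparable size, with $\nu$ uniform. It holds for crossed clinic and month quotas when the cells have comparable sizes and one redundant quota is removed. It also holds for constraints on uniformly bounded orthonormal functions of a location whose density is bounded above and below.

**Condition C2).** This says that every resource is used up, and that the thresholds lie in the range covered by C3). Budgets known to be slack can be removed in advance. Theorem 3(ii) shows that activity cannot simply be omitted.

**Condition C3).** This is a conditional, quantitative form of the density condition used for one constraint. It requires the treatment effect to vary among patients who use the same resources. No relation is assumed between the densities at different values of $X$, so every clinic may have its own case mix.

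**Condition C4).** These rates are the ones used to control the remainder terms when $m=1$. They concern functions that can be learned by pooling across clinics when the treatment effect depends on a few clinical covariates. No rate is assumed for the prices. In a randomized trial with $g_n=g_0$, the product condition is automatic.

# 6 Lower bounds

Consider $m$ clinics of equal size, each able to treat half of its patients. Let $V=W=(S,B)$, where $S$ is uniform on $\{1,\dots,m\}$. Let $X$ be the vector of clinic indicators, $\nu$ its law, and $\kappa_j=1/(2m)$ the budgets. Take $g_0=1/2$ and $Y$ binary. The function $\bar Q_0$ will be known, so only the laws of $B$ within clinics are unknown.

**Theorem 3.** *Let $m\le n^{1-\eta}$. There is a $c>0$ such that the following hold for all large $n$, where the infimum is over all estimators.*

*(i) Let $\bar Q_0(a,W)=aB$ with $B\in[0,1]$, and $\mathcal I=[0.45,0.55]$. Over the laws satisfying C1) through C3),*
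$$\inf_{\tilde\Psi}\sup_P\Pr\nolimits_P\left\{|\tilde\Psi-\Psi(P)|\ge c\,(n^{-1/2}+r_n)\right\}\ge\frac14.$$

*(ii) Let $\bar Q_0(a,W)=1/2+aB$ with $|B|\le1/2$, and $\mathcal I=[-0.05,0.05]$. Consider the laws that satisfy C1) and C3) and have optimal thresholds in $\mathcal I$, but whose budgets may be slack. Over these laws, the same inequality holds with $r_n$ replaced by $m/\{n(\log n)^{3/2}\}$.*

In part (i), C4) holds trivially. Theorems 2 and 3 therefore give the following.

**Corollary 4.** *For $m\le n^{1-\eta}$, the minimax rate in probability is $n^{-1/2}+r_n$, both in the model of Theorem 3(i) and in the worst case over problems satisfying C1) through C4). Root-$n$ estimation is possible if and only if $m=O(n^{(1+\beta)/(2+\beta)}\log n)$.*

For a Lipschitz density, the limit is $n^{2/3}\log n$ constraints. The exponent tends to one as $\beta$ grows. In contrast, if budgets may be on either side of binding, then no amount of smoothness allows $m$ to exceed the order $\sqrt n(\log n)^{3/2}$.

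# 7 Discussion and future work

Efficient inference for the optimal R-C value remains possible far beyond the range of plug-in methods, provided that the constraints are active. In much of this range the thresholds converge more slowly than $n^{-1/4}$, so the usual second-order remainder is not negligible. The complex weights reduce the bias at all orders at once, without estimating a Hessian or any higher derivative.

The results have several limits. The lower bound is proved for clinic budgets, and particular systems of constraints may admit faster rates. The tuning depends on $L$, $\beta$ and $\eta$, our constants are conservative, and we have not studied finite-sample behavior. The reference distribution $\nu$ is used to standardize $X$ and to keep the recursion contractive away from $\mathcal I$. We do not know whether it can be dispensed with in general.

# Appendix: Proofs

## Proofs for Section 4

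*Proof of Proposition 1.* Let $P_\epsilon$ multiply each factor of the likelihood by $1+\epsilon$ times a bounded score, and let $H$ be the total score. The blip then changes by $O(\epsilon)$ uniformly. Define the convex function
$$U_\epsilon(\tau)=E_{P_\epsilon}\big[\bar Q_{P_\epsilon}(0,W)+(\bar Q_{b,P_\epsilon}(V)-\tau\cdot X)_+\big]+\kappa\cdot\tau.$$
By C1) through C3), $U_0$ has zero gradient and a positive definite Hessian at $\tau_0$. By convexity, for small $\epsilon$ the function $U_\epsilon$ has a minimizer $\tau_\epsilon$ over the prices with the required signs, and $\tau_\epsilon\to\tau_0$.

Every subgradient at $\tau_\epsilon$ has the form $\kappa-E_{P_\epsilon}[dX]$, for a threshold rule $d$ that may randomize at ties. The first-order condition supplies such a rule that is feasible and satisfies complementary slackness. Thus $\Psi(P_\epsilon)=U_\epsilon(\tau_\epsilon)$.

Let $d_\tau=I(B>\tau\cdot X)$. Uniformly in $\tau$ near $\tau_0$,
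$$\begin{aligned}U_\epsilon(\tau)&=\Psi_{d_\tau}(P_\epsilon)+\tau\cdot(\kappa-E_{P_\epsilon}[d_\tau X])+O(\epsilon^2)\\&=U_0(\tau)+\epsilon E\big[\{\Gamma_0+d_\tau(\Gamma-\tau\cdot X)\}H\big]+O(\epsilon^2).\end{aligned}$$
The first line uses the density bound, and the second uses the gradient of the value of a fixed rule. The coefficient of $\epsilon$ is continuous at $\tau_0$. Combining this with $U_\epsilon(\tau_\epsilon)\le U_\epsilon(\tau_0)$ and $U_0(\tau_0)\le U_0(\tau_\epsilon)$ gives $\Psi(P_\epsilon)-\Psi(P_0)=\epsilon E[D_0H]+o(\epsilon)$. Finally, $ED_0=0$ by (1). □

## Proofs for Section 5

We condition on the first fold, assume the inequalities in C4), and write $\delta=\delta_n$. Constants $C$ depend only on $L,\beta,\mathcal I,\chi,K$. In particular, they do not depend on $\alpha$ or on the constant $p$ below. All statements are for sufficiently large $n$.

Let $R=\sqrt{LM}$ and $\rho_j=\sqrt{M/j}$. After standardization,
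$$\|X\|\le R,\qquad L^{-1}\mathrm{Id}\preceq EXX^\top\preceq L\,\mathrm{Id},\qquad\|\tau_0\|+\|\kappa\|\le C.$$
We have $n^{-1/s}\le M/n\le n^{-\min(\eta,1/s)}$ and $s>2$. Hence there is a $c_0=c_0(\beta,\eta)\in(0,1)$ such that, for each fixed $\alpha$,
$$\rho_j\log n+h_j^{\beta\wedge1}+\delta/h_j\le n^{-c_0}\qquad(j_0\le j\le N).\tag{A.1}$$
A constant $p\ge1$ is fixed in Lemma A.5. We take $\alpha_0=c_0/\{10(p+8)\}$ and write
$$\Lambda=n^{\alpha(p+8)}\le n^{c_0/10}.$$

### Smoothing and the noise-free recursion

Integration by parts in the Fourier integral gives, for every $q$,
$$|K(z)|+|K'(z)|\le C_q(1+|z|)^{-q}e^{|\operatorname{Im}z|}.\tag{A.2}$$
The operator $\mathcal K_h$ reproduces polynomials on $\mathbb R$, and hence on $\mathbb C$. If $f$ is Hölder of order $a\le1$ with bounded constant, it follows that
$$|\mathcal K_hf(x+iy)-f(x)|\le Ch^ae^{|y|/h}.\tag{A.3}$$
If $f^{(k)}$ has bounded $\beta$-Hölder norm, Taylor's theorem gives $|\mathcal K_hf-f|\le Ch^{k+\beta}$ on $\mathbb R$.

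The map $b\mapsto\pi_b(t)$ is Lipschitz apart from a jump of size $\chi(t)$ at $t$. So C3) gives, uniformly in $t$,
$$E\big[|\pi_{B_n}(t)-\pi_B(t)|\mid X\big]\le C\delta.\tag{A.4}$$

Next, $\pi_b(t)\ne\pi_b(x)$ requires $b$ to lie between $t$ and $x$. In that case $|t-x|\ge|b-x|$ and, if $|b|\le1$, also $|t|\le1+|t-x|$. For $q\in\{0,1\}$ and $z=x+iy$, (A.2) therefore yields
$$\big|\mathcal K_h[t^q\pi_b(t)](z)-z^q\pi_b(x)\big|\le\frac{C\chi(b)e^{|y|/h}}{1+|b-x|/h}.\tag{A.5}$$
At $b=B_n$ and $h=h_j\ge\delta$, the square of the right side has conditional mean at most $Che^{2|y|/h}$ given $X$. This uses C3) and the fact that $\chi(B_n)\ne0$ implies $B\in\mathcal I^+$.

Let $P_X$ be the law of $X$, and define
$$\psi_X(t)=-E[\pi_{B_n}(t)\mid X]+\frac{d\nu}{dP_X}(X)\,\phi(t).$$
Let $\psi_X^\circ$ be the same function with $B$ in place of $B_n$. Then $|\psi_X-\psi_X^\circ|\le C\delta$. Moreover,
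$$(\psi_X^\circ)'=\chi f_X+\frac{d\nu}{dP_X}(X)(1-\chi)$$
takes values in $[1/L,L]$ and has bounded $\beta$-Hölder norm on all of $\mathbb R$. By (A.1) through (A.3),
$$\big|(\mathcal K_{h_j}\psi_X)'(x+iy)-(\psi_X^\circ)'(x)\big|\le Cn^{-c_0}e^{|y|/h_j}.\tag{A.6}$$

The mean of $G_j(O,\tau)$ is
$$F_j(\tau)=\kappa+E[X\,\mathcal K_{h_j}\psi_X(X\cdot\tau)].$$
Put $T_j(\tau)=\tau-\gamma_jF_j(\tau)$ and $\Phi_{j,k}=T_{k-1}\circ\dots\circ T_j$, with $\Phi_{j,j}$ the identity. These maps are entire because $X$ is bounded. Let $\bar\tau_k=\Phi_{j_0,k}(0)$, which is real. We will use Bernoulli's inequality in the form
$$\prod_{l=j}^{k-1}\Big(1-\frac s{l+1}\Big)\le(j/k)^s.\tag{A.7}$$

**Lemma A.1.** *We have $\max_k\|\bar\tau_k\|\le C$ and $\|\bar\tau_N-\tau_0\|\le C(h_N^{s-1}+\delta)$.*

*Proof.* By (A.6), the Jacobian of $F_j$ at a real point is symmetric with spectrum in $[1/(2L^2),2L^2]$. So $T_j$ is Lipschitz on $\mathbb R^m$ with constant $1-s/(j+1)$. By C2), $\kappa+E[X\psi_X^\circ(X\cdot\tau_0)]=0$, and therefore $\|F_j(\tau_0)\|\le C(h_j^{s-1}+\delta)$. Thus
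$$\|\bar\tau_k-\tau_0\|\le C(j_0/k)^s+C\sum_{j=j_0}^{k-1}\frac{(j/k)^s}j(h_j^{s-1}+\delta)\le C\{(j_0/k)^s+h_k^{s-1}+\delta\}.$$
Finally, $(j_0/N)^s\le C\rho_N^s=o(h_N^{s-1})$. □

The conditional mean of $\xi(O)$ is $E\Gamma_{0,n}+J(\tau_N)$, where
$$J(\tau)=\kappa\cdot\tau+E[\mathcal K_{h_N}\ell_X(X\cdot\tau)],\qquad\ell_X(t)=E[\pi_{B_n}(t)(\Gamma_n-t)\mid X].$$
Let $\ell_X^\circ(t)=E[\pi_B(t)(B-t)\mid X]$. Then
$$(\ell_X^\circ)''=\chi f_X,\qquad\kappa+E[X(\ell_X^\circ)'(X\cdot\tau_0)]=0.\tag{A.8}$$

**Lemma A.2.** *We have $|E\Gamma_{0,n}+J(\bar\tau_N)-\Psi(P_0)|\le C(h_N^s+\delta^2)$.*

*Proof.* Direct calculation gives
$$E[\Gamma_{a,n}\mid W]-\bar Q_0(a,W)=\{1-(g_0/g_n)(a\mid W)\}\,(\bar Q_n-\bar Q_0)(a,W).$$
Hence $|E\Gamma_{0,n}-E\bar Q_0(0,W)|\le C\delta^2$. Also, the bounded function $e(X)=E\big[\,|E[\Gamma_n\mid V]-B|\mid X\big]$ satisfies $\|e\|_1\le C\delta^2$ and $\|e\|_2\le C\delta$.

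Let $D(t)$ be the distance from $t$ to $\mathcal I$. If $D(t)\le1/(3L)$, then $\pi_{B_n}(t)\ne\pi_B(t)$ forces $|B-t|\le\delta$. Otherwise $|B-t|\le CD(t)$. By (A.4),
$$|\ell_X(t)-\ell_X^\circ(t)|\le e(X)+C\delta^2+C\delta D(t)I\{D(t)>1/(3L)\}.\tag{A.9}$$
For any real $x$,
$$D(t)I\{D(t)>1/(3L)\}\le2D(x)+2|t-x|I\{|t-x|>1/(6L)\}.$$
Together with (A.2), this shows that
$$|\mathcal K_{h_N}\ell_X(x)-\ell_X^\circ(x)|\le C\{h_N^s+e(X)+\delta^2+\delta D(x)\}.$$

By (A.8), the function $\tau\mapsto\kappa\cdot\tau+E\ell_X^\circ(X\cdot\tau)$ has a bounded Hessian and is stationary at $\tau_0$. By (1), its value there is $\Psi(P_0)-E\bar Q_0(0,W)$. The total error is thus at most
$$C\{h_N^s+\delta^2+\delta\|\bar\tau_N-\tau_0\|+\|\bar\tau_N-\tau_0\|^2\}.$$
Lemma A.1 completes the proof. □

### Stability near the noise-free recursion

For $\zeta\in\mathbb C^m$, define
$$\mathcal E_{k,\zeta}(X)=\exp\{|X\cdot(\zeta-\bar\tau_k)|/h_k\},\qquad\mathcal Z_k=\{\zeta:E\mathcal E_{k,\zeta}^{1/\alpha}\le n^p\}.$$
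Since $\bar\tau_k$ is real, $\mathcal E_{k,\zeta}\ge\exp\{|\operatorname{Im}X\cdot\zeta|/h_k\}$. For $\zeta\in\mathcal Z_k$ and $\mathcal E=\mathcal E_{k,\zeta}$, we have
$$\begin{gathered}\Pr(\mathcal E>\Lambda)\le n^{-8},\qquad E\mathcal E^2\le\Lambda^2,\\E[\mathcal E^2|v\cdot X|^2]\le C\Lambda^2\|v\|^2,\qquad\|\zeta-\bar\tau_k\|\le n^{-c_0}.\end{gathered}\tag{A.10}$$
The first two bounds are Markov's and Jensen's inequalities. For a unit vector $v$, Hölder's inequality bounds the third expectation by $(n^pR^2)^{2\alpha}L^{1-2\alpha}$. For the fourth bound, note that
$$\Pr\{|X\cdot(\zeta-\bar\tau_k)|>\alpha h_k(p\log n+t)\}\le e^{-t}.$$
This gives $\|\zeta-\bar\tau_k\|\le Cp\rho_k\sqrt{\log n}$, and (A.1) applies.

For a random complex vector or scalar $\Delta$, let
$$\|\Delta\|_*=\sup_{\|v\|=1}(E|v\cdot\Delta|^2)^{1/2}.$$
Call an entire map $\Theta$ on $\mathbb C^m$ *$(k,\vartheta)$-stable* if $\|\Theta(\Delta)\|_*\le\vartheta\|\Delta\|_*$ for every random $\Delta$ with $\|\Delta\|\le h_k/(2R)$. Taking $\Delta$ constant shows that such a map also satisfies $\|\Theta(\Delta)\|\le\vartheta\|\Delta\|$ on this ball. Working with $\|\cdot\|_*$ avoids the loss of a factor $\sqrt M$.

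**Lemma A.3.** *Let $\zeta\in\mathcal Z_k$.*

*(i) The map $\Delta\mapsto T_k(\zeta+\Delta)-T_k(\zeta)$ is $(k,1-s/(k+1))$-stable.*

*(ii) If $k=N$, the map $\Delta\mapsto J(\zeta+\Delta)-J(\zeta)$ is $(N,n^{-c_0/2})$-stable.*

*Proof.* Write $h=h_k$ and $\mathcal E=\mathcal E_{k,\zeta}$. Let $E_X$ integrate over $X$ with $\Delta$ held fixed.

**Step 1: a general bound.** Suppose that each $\varphi_X$ is entire, with $\varphi_X(0)=0$ and $|\varphi_X'(z)|\le\mathcal E(X)u(X)$ for $|z|\le h$. We claim that, for $\|\Delta\|\le h/(2R)$,
$$\|E_X\varphi_X(X\cdot\Delta)\|_*\le C\Lambda\|u\|_2\|\Delta\|_*.\tag{A.11}$$
Let $\mathsf A$ be a tensor of order $q$, with Hilbert–Schmidt norm $\|\mathsf A\|$. Let $\mathsf A_l\in\mathbb C^m$ be the vectors obtained by fixing its first $q-1$ indices. The Cauchy–Schwarz inequality gives, for any vector $z$,
$$|\mathsf A\cdot z^{\otimes q}|^2\le\|z\|^{2q-2}\sum_l|\mathsf A_l\cdot z|^2.\tag{A.12}$$
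Expand $\varphi_X(z)=\sum_{q\ge1}a_q(X)z^q$. Cauchy's estimate gives $|a_q|\le h^{1-q}\mathcal Eu$. By (A.10) and (A.12),
$$|\mathsf A\cdot E[a_qX^{\otimes q}]|\le h^{1-q}\|u\|_2\big(E[\mathcal E^2|\mathsf A\cdot X^{\otimes q}|^2]\big)^{1/2}\le C\Lambda\|u\|_2(R/h)^{q-1}\|\mathsf A\|.$$
This bounds the Hilbert–Schmidt norm of $E[a_qX^{\otimes q}]$. A second use of (A.12), now with $z=\Delta$, gives
$$\|E[a_qX^{\otimes q}]\cdot\Delta^{\otimes q}\|_*\le C\Lambda\|u\|_2\,2^{1-q}\|\Delta\|_*.$$
Summing over $q$ proves (A.11).

**Step 2: part (i).** Let $\mathsf H=E[(\psi_X^\circ)'(\operatorname{Re}X\cdot\zeta)XX^\top]$. This matrix is real and symmetric, with spectrum in $[L^{-2},L^2]$. For a unit vector $v$, apply (A.11) to
$$\varphi_X(z)=(v\cdot X)\big\{\mathcal K_h\psi_X(X\cdot\zeta+z)-\mathcal K_h\psi_X(X\cdot\zeta)-(\psi_X^\circ)'(\operatorname{Re}X\cdot\zeta)z\big\}.$$
By (A.6) and the Hölder continuity of $(\psi_X^\circ)'$, we may take $u=Cn^{-c_0}|v\cdot X|$. Hence
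$$\|F_k(\zeta+\Delta)-F_k(\zeta)-\mathsf H\Delta\|_*\le C\Lambda n^{-c_0}\|\Delta\|_*.$$
Part (i) follows because $\|\mathrm{Id}-\gamma_k\mathsf H\|\le1-2s/(k+1)$ and $\Lambda n^{-c_0}\to0$.

**Step 3: part (ii).** By (A.8), $J(\zeta+\Delta)-J(\zeta)=E_X\varphi_X(X\cdot\Delta)$ with
$$\varphi_X(z)=\mathcal K_h\ell_X(X\cdot\zeta+z)-\mathcal K_h\ell_X(X\cdot\zeta)-(\ell_X^\circ)'(X\cdot\tau_0)z.$$
Apply (A.3) to the Lipschitz function $(\ell_X^\circ)'$, and apply (A.2) and (A.9) to $\ell_X-\ell_X^\circ$. Since $\delta\le h$, we may take
$$u=C\{h+|X\cdot(\zeta-\tau_0)|+(\delta+e(X))/h\}.$$
By (A.1), (A.10) and Lemma A.1, $\|u\|_2\le Cn^{-c_0}$. Now (A.11) gives (ii). □

### The complex recursion

The next lemma is the only place where the moments of $w$ are used.

**Lemma A.4.** *Let $\tau\in\mathcal Z_j$, and let $O$ and $w$ be independent. Put*
$$\tilde G=G_j(O,\tau)I\{\mathcal E_{j,\tau}(X)\le\Lambda\},\qquad\Delta=\gamma_j\{F_j(\tau)-w\tilde G\}.$$
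*If $\Theta$ is $(j+1,\vartheta)$-stable, then*
$$\|\Theta(\Delta)\|\le\frac{C\vartheta R\Lambda}j,\qquad\|\Theta(\Delta)\|_*\le\frac{C\vartheta}j,\qquad\|E\Theta(\Delta)\|\le\frac{C\vartheta\sqrt{\log n}}{j^{3/2}}.$$

*Proof.* By (A.3), (A.10) and C1), the integral against $\nu$ in $G_j$ has norm at most $C(1+\|\tau\|+h_j\Lambda)\le C$. By (A.5) and (A.10),
$$\|G_j(O,\tau)\|_*^2\le C(1+h_j\Lambda^2)\le C,\qquad\|\tilde G\|\le CR\Lambda.$$
It follows that $\|F_j(\tau)\|\le C$ and, by the Cauchy–Schwarz inequality, that $\|F_j(\tau)-E\tilde G\|\le Cn^{-4}$. Thus $\|\Delta\|_*\le C/j$ and $\|\Delta\|\le CR\Lambda/j$.

Write $r=h_{j+1}/(2R)$, so that $1/r\le C\sqrt{j\log n}$. Then $\|\Delta\|/r\le C\rho_j\Lambda\sqrt{\log n}\to0$. The first two claims now follow from stability.

For the third claim, let $\Delta_0=\gamma_jF_j(\tau)$, and let $\Theta'$ denote the derivative of $\Theta$. Averaging first over $w$ by (2), and then over $O$, gives
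$$E\Theta(\Delta)=\{\Theta(\Delta_0)-\Theta'(\Delta_0)\Delta_0\}+\gamma_j\Theta'(\Delta_0)\{F_j(\tau)-E\tilde G\}.$$
We have $\Theta(0)=0$, and $\|\Theta\|\le\vartheta r$ on the ball of radius $r$. On the ball of radius $r/2$, Cauchy's estimates bound the first two derivatives of $\Theta$ by $C\vartheta$ and $C\vartheta/r$. The two terms above therefore have norms at most $C\vartheta/(j^2r)$ and $C\vartheta n^{-4}/j$. □

**Lemma A.5.** *The constant $p$ can be chosen, independently of $\alpha$, so that $\Pr(\tau_N\in\mathcal Z_N)\to1$ and $J(\tau_N)-J(\bar\tau_N)=o_P(n^{-1/2})$.*

*Proof.* **Step 1: stopping.** We analyze the recursion (3) with $\tilde G$ in place of $G_j$, and keep the notation $\tau_j$ for its iterates. Following the variation-of-constants method (Alekseev, 1961), let
$$Y_j^k=\Phi_{j,k}(\tau_j),\qquad j_0\le j\le k\le N.$$
This is where the recursion would be at time $k$ if all noise stopped at time $j$. In particular, $Y_{j_0}^k=\bar\tau_k$ and $Y_k^k=\tau_k$.

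Let $\varsigma$ be the first $j$ for which $Y_j^k\notin\mathcal Z_k$ for some $k\in[j,N]$, with $\varsigma=\infty$ if there is none. This is a stopping time. By (A.10), the modified and original recursions agree through time $\varsigma\wedge N$, except with probability at most $n^{-7}$.

**Step 2: increments.** Let $j<\varsigma\wedge k$, and condition on the past. Then
$$Y_{j+1}^k-Y_j^k=\Theta(\Delta),\qquad\Theta(\cdot)=\Phi_{j+1,k}(T_j(\tau_j)+\cdot)-\Phi_{j+1,k}(T_j(\tau_j)),$$
where $\Delta$ is as in Lemma A.4 with $\tau=\tau_j\in\mathcal Z_j$. Every $Y_j^l$ with $l\ge j$ lies in $\mathcal Z_l$, so Lemma A.3(i) applies at each of these points. The resulting maps can be composed because $\{1-s/(l+1)\}h_l\le h_{l+1}$. By (A.7), $\Theta$ is $(j+1,\{(j+1)/k\}^s)$-stable. Lemma A.4 therefore applies with $\vartheta\le C(j/k)^s$.

**Step 3: stopping is unlikely.** Fix $k$, a vector $x$ with $\|x\|\le R$, and $q\in\{0,1,2,3\}$. Set
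$$Z_j=\frac2{\alpha h_k}\operatorname{Re}\{i^q\,x\cdot(Y_{j+1}^k-Y_j^k)\}\,I(j<\varsigma).$$
Note that $R/(\alpha h_k)=\sqrt{Lk\log n}$, which does not involve $\alpha$. Let $E_j$ denote expectation given the past. Step 2 gives
$$|Z_j|\le C\rho_k\Lambda\sqrt{\log n}\le1,\qquad|E_jZ_j|+E_jZ_j^2\le\frac{C\log n}k.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $E\exp(\sum_{j<k}Z_j)\le n^C$.

Every complex $z$ satisfies $|z|\le2\max_q\operatorname{Re}(i^qz)$. Hence
$$E\exp\left\{\frac{|x\cdot(Y^k_{\varsigma\wedge k}-\bar\tau_k)|}{\alpha h_k}\right\}\le n^{C_1},$$
where $C_1$ depends on neither $p$ nor $\alpha$. Take $p=C_1+3$. Integrating over $x\sim P_X$ and applying Markov's inequality gives $\Pr(Y^k_{\varsigma\wedge k}\notin\mathcal Z_k)\le n^{-3}$. A union bound over $k$ gives $\Pr(\varsigma\le N)\le n^{-2}$. This proves the first claim.

**Step 4: the value.** For $j<\varsigma\wedge N$, compose the map of Step 2, at $k=N$, with that of Lemma A.3(ii). Lemma A.4 then applies to $J(Y_{j+1}^N)-J(Y_j^N)$, with $\vartheta\le Cn^{-c_0/2}(j/N)^s$.

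The absolute conditional means of these increments sum to at most $Cn^{-c_0/2}\sqrt{\log n/n}$. Their conditional second moments sum to at most $Cn^{-1-c_0}$. Therefore
$$E|J(Y^N_{\varsigma\wedge N})-J(\bar\tau_N)|^2\le Cn^{-1-c_0}\log n.$$
Together with Steps 1 and 3, this proves the second claim. □

*Proof of Theorem 2.* Condition also on the second fold and the weights, and suppose that $\tau_N\in\mathcal Z_N$. Then $\|\tau_N-\tau_0\|=o(1)$ by (A.10) and Lemma A.1. Write $z=X\cdot\tau_N$. By (A.5),
$$\big\|\xi-\{\Gamma_{0,n}+\kappa\cdot\tau_N+\pi_{B_n}(\operatorname{Re}z)(\Gamma_n-z)\}\big\|_2^2\le Ch_N\Lambda^2=o(1).$$
By (A.4) and C3),
$$E|\pi_{B_n}(\operatorname{Re}z)-d_0|\le C(\delta+\|\tau_N-\tau_0\|)=o(1).$$
The pseudo-outcomes $\Gamma_{a,n}$ are bounded and, by C4), consistent in $L^2$. Thus $\xi-\{D_0+\Psi(P_0)\}$ tends to zero in $L^2$, in probability.

Chebyshev's inequality on the third fold now gives
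$$\frac1N\sum\xi(O_i)=\frac1N\sum D_0(O_i)+E\Gamma_{0,n}+J(\tau_N)+o_P(n^{-1/2}),$$
where the sums run over that fold. By Lemmas A.2 and A.5,
$$E\Gamma_{0,n}+J(\tau_N)=\Psi(P_0)+O(h_N^s)+o_P(n^{-1/2}).$$
The definition of $M$ gives $h_N^s=O\{r_n+n^{-1/2}(\log n)^{-s/2}\}$. Taking real parts and averaging over the three rotations proves the expansion.

The $L^2$ convergence above and the uniform boundedness of $D_0$ give $\sigma_n^2-\sigma_0^2=o_P(1)$. The normal limit follows from the Lindeberg central limit theorem. □

## Proofs for Section 6

*Proof of Theorem 3.* Let $\rho^2=m/(64n)$. For large $n$, we can choose $h$ such that $\cos\{1/(2h)\}=0$ and
$$\lambda:=\rho/h\in[3\sqrt{\log n},\,4\sqrt{\log n}].$$
Then $h^s\asymp r_n$.

**Step 1: a family of laws.** For $|\theta|\le1/40$, let $U$ have density $1+\theta H(u)$ on $[0,1]$, where $H=4I(u>3/4)-4I(u<1/4)$. The median of $U$ is $1/2+\theta$. For a small fixed $\epsilon>0$, put
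$$B=q(U),\qquad q(u)=u+\epsilon h^{s-1}\cos\{(u-1/2)/h\}.$$
The function $q$ is an increasing bijection of $[0,1]$, and differs from the identity by $O(\epsilon)$ in $(1+\beta)$-Hölder norm. On $\mathcal I^+\subset[0.4,0.6]$, the density of $B$ is $(q^{-1})'$. This differs from one by $O(\epsilon)$ in $\beta$-Hölder norm.

Give clinic $k$ its own parameter $\theta_k$. Its threshold $q(1/2+\theta_k)$ lies in $\mathcal I$, so C1) through C3) hold. We have $\Psi=m^{-1}\sum_kv(\theta_k)$, where
$$v(\theta)=\int_{1/2+\theta}^1q+4\theta\int_{3/4}^1q=v_0+v_1\theta-\frac{\theta^2}2-\epsilon h^s\sin(\theta/h)$$
and $v_1\to3/8$.

Compare the law with all $\theta_k=0$ to the law with all $\theta_k=c'/\sqrt n$. Their values differ by order $n^{-1/2}$. The chi-squared divergence between the samples is $(1+8c'^2/n)^n-1$, which is small for small $c'$. This gives the lower bound of order $n^{-1/2}$. It remains to treat the case $h^s\ge C'n^{-1/2}$, for a large constant $C'$.

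**Step 2: two indistinguishable priors.** Let $Z$ be standard normal, and let $\mu$ be the law of $\rho Z$ given $|\rho Z|\le1/40$. By symmetry,
$$d\mu_\pm=\{1\pm\sin(\theta/h)\}\,d\mu$$
define probability measures. Draw the $\theta_k$ independently, all from $\mu_+$ or all from $\mu_-$.

The clinic labels have the same law under both priors. Since $n/m\ge n^\eta$, with probability approaching one no clinic has more than $2n/m$ observations. Condition on such labels. The law of $(A,Y)$ given $W$ is fixed, so only the $U_i$ are informative.

Within a clinic, the likelihood ratio relative to $\theta=0$ is the polynomial $\mathcal L(\theta)=\prod_i\{1+\theta H(U_i)\}$. In $L^2$ under $\theta=0$, it satisfies
$$\|\mathcal L(z)\|_2\le(1+8|z|^2)^{n/m}\le\exp\{|z|^2/(8\rho^2)\},\qquad z\in\mathbb C.$$
The total variation distance between the two mixtures for this clinic is at most $\|\int\sin(\theta/h)\mathcal L(\theta)\,d\mu(\theta)\|_2$. Shifting the contour of the Gaussian integral gives
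$$E_Z[e^{i\lambda Z}\mathcal L(\rho Z)]=e^{-\lambda^2/2}E_Z\mathcal L(\rho Z+i\rho\lambda).$$
The $L^2$ norm of the right side is at most $e^{-3\lambda^2/8}Ee^{Z^2/8}\le Cn^{-3}$. Truncating $Z$ adds at most $E[e^{Z^2/8}I\{|\rho Z|>1/40\}]$, which is smaller than every power of $n$, and the normalizing constant of $\mu$ tends to one. Summing over clinics shows that the total variation distance between the two full mixtures tends to zero.

**Step 3: separation.** The prior means of $\Psi$ differ by $2\int v(\theta)\sin(\theta/h)\,d\mu$. The even terms of $v$ contribute nothing. We also have
$$E[Z\sin\lambda Z]=\lambda e^{-\lambda^2/2},\qquad E\sin^2\lambda Z\to1/2.$$
The difference therefore has absolute value $\epsilon h^s\{1+o(1)\}$.

Because $v$ is uniformly Lipschitz, $\Psi$ has variance at most $C\rho^2/m\le C/n$ under either prior. For large $C'$, it lies within $\epsilon h^s/8$ of its prior mean with probability at least $9/10$. Suppose that some estimator were within $\epsilon h^s/8$ of $\Psi$ with probability above $3/4$ at every law. It would distinguish the two mixtures with error probabilities summing to at most $7/10$, contradicting Step 2. This proves (i).

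**Step 4: possibly slack budgets.** For (ii), take $B=U-1/2$. Its density is one on $\mathcal I^+$. The optimal threshold in a clinic is $\theta_+=\max(\theta,0)$, and the clinic's value is
$$v(\theta)=\frac58+\frac{3\theta}8-\frac{\theta_+^2}2.$$
The parametric bound and Step 2 are unchanged. Repeated integration by parts gives
$$E[Z_+^2\sin\lambda Z]=-\sqrt{2/\pi}\,\lambda^{-3}\{1+o(1)\}.$$
The prior means are thus separated by order $\rho^2\lambda^{-3}\asymp m/\{n(\log n)^{3/2}\}$. When this exceeds a large multiple of $n^{-1/2}$, the argument of Step 3 applies. Otherwise the parametric bound suffices. □
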